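# Degrees of freedom of regularized isotonic regression on genotypes: a phase transition at allele frequency 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic regression on genotypes is a flexible model for gene–gene interactions, and Isotonic Recursive Partitioning (IRP) computes it together with a regularization path. We ask how the amount of fitting depends on the allele frequencies. For $d$ unlinked markers and a response unrelated to them, we show that the degrees of freedom are determined, up to a factor of order $d$, by one-dimensional isotonic regressions of the genotype standard errors. Under Hardy–Weinberg equilibrium this produces a phase transition at minor allele frequency $1/3$. Below it, isotonic regression uses a fixed fraction of the $3^d$ degrees of freedom of the saturated model. At $1/3$ the fraction is asymptotic to $3/(2\pi d)$, and above it the fraction is exponentially small. We find the exact constants, and show that the transition persists in samples far too small to fill the genotype table. The first cut of IRP takes a nonvanishing share of the fitting only when the three genotypes are equally likely. For frequencies from $0.05$ up to $1/3$, the share taken by the first $k$ cuts follows a log-normal curve in $k$ whose median is exponential in $d$.

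## 1. Introduction

A regression method turns observations $(x_1,y_1),\ldots,(x_n,y_n)$ into fitted values $\hat y_i$. With unit noise variance, the amount of fitting it does is measured by its degrees of freedom, $\sum_i\operatorname{cov}(y_i,\hat y_i)$ [Efron (1986)]. Isotonic regression is the least squares fit among functions that are nondecreasing in every covariate. It is constant on blocks, and under Gaussian noise its degrees of freedom equal the expected number of blocks [Meyer and Woodroofe (2000), Chen, Lin and Sen (2020)].

Luss, Rosset and Shahar (2012) proposed isotonic regression as a model for gene–gene interactions. Each covariate is a genotype, the number $x_j\in\{0,1,2\}$ of risk alleles at a single nucleotide polymorphism (SNP). Their algorithm, IRP, builds on the splitting scheme of Maxwell and Muckstadt (1985) and Spouge, Wan and Wilbur (2003). It reaches the isotonic fit through a sequence of best cuts, and the intermediate models serve as a regularization path.

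Two findings from their simulations motivate this paper. Ternary covariates use far fewer degrees of freedom than continuous ones. Even so, much of the fitting happens in the first cuts, which limits what early stopping can achieve. They leave open which situations make those cuts less prone to overfitting. In their degrees of freedom experiment the three genotypes were equally likely. Under Hardy–Weinberg equilibrium, however, a risk allele of frequency $q$ gives the probabilities
$$p_0=(1-q)^2,\qquad p_1=2q(1-q),\qquad p_2=q^2,$$
and these are never all equal. We therefore ask how the degrees of freedom, and their distribution along the path, depend on $q$.

We study this question for a constant mean. The degrees of freedom then equal the statistical dimension of the isotonic cone [Amelunxen et al. (2014)], and they are proportional to the risk. For an equally weighted chain they are a harmonic number [Sparre Andersen (1954)]. Unequal weights are a classical difficulty, treated by formulas for small or special orders and by approximations [Robertson, Wright and Dykstra (1988), Chapters 2 and 3]. The closest high-dimensional result is that of Han et al. (2019). For an equally weighted cubic grid with $n$ cells, they bound the statistical dimension between $c_dn^{1-2/d}$ and $Cn^{1-2/d}\log^8n$. Deng and Zhang (2020) study risk on grids with unequal sides. These results are designed for long sides: with three levels per coordinate, the upper bound just quoted is no better than counting cells. More recently, Biau (2026) bounded the minimax risk for monotone functions on the uniform Boolean cube, and Rossellini et al. (2026) found the worst-case number of blocks for binary responses. We know of no earlier result on how the design probabilities affect the growth in $d$.

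They turn out to be decisive. Each SNP multiplies the degrees of freedom by an explicit factor, which equals $3$ up to the frequency at which heterozygotes become the most common genotype. That frequency is $1/3$. The path changes as well. With any unequal genotype probabilities, the first cut does an exponentially small share of the fitting, and for $q<1/3$ IRP needs exponentially many cuts to do a positive share.

Section 2 treats the final isotonic fit (Theorems 2 and 3). Section 3 treats the IRP path (Proposition 4 and Theorem 5). Section 4 extends the phase transition to random samples (Theorem 8), and Section 5 discusses limitations and extensions. The longer proofs are in the Appendix.

### 1.1. Definitions

Order $\mathcal X=\{0,1,2\}^d$ coordinatewise. The SNPs are independent with positive genotype probabilities $p^{(j)}$, so cell $x$ has probability $w_x=\prod_jp^{(j)}_{x_j}$. Until Section 4, cell counts are proportional to $w$, as in the large-sample limit. The responses are Gaussian with constant mean. After centering and rescaling, the cell means are
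$$y_x=Z_x/\sqrt{w_x},\qquad Z_x\text{ independent standard normal}.$$
Write $\langle f,g\rangle=\sum_xw_xf_xg_x$, $\|f\|_r^r=\sum_xw_x|f_x|^r$, $\|f\|=\|f\|_2$ and $u_\pm=\max(\pm u,0)$.

The isotonic regression $\hat f$ is the unique isotonic vector satisfying
$$\langle y-\hat f,g\rangle\le0\ \text{ for all isotonic }g,\qquad\langle y-\hat f,\phi(\hat f)\rangle=0\ \text{ for all functions }\phi.\tag{1}$$
Its distinct values are called *levels*. Its degrees of freedom are
$$\mathit{df}=\mathbb E\langle y,\hat f\rangle=\mathbb E\|\hat f\|^2=\mathit{df}^++\mathit{df}^-,\qquad\mathit{df}^\pm=\mathbb E\|\hat f_\pm\|^2.$$
Reversing the order of the genotypes and the sign of $y$ exchanges $\mathit{df}^+$ and $\mathit{df}^-$.

We use two consequences of convexity. If $f\ge0$ is a random isotonic vector with $\mathbb E\langle y,f\rangle\ge0$, then (1) and Cauchy–Schwarz give
$$\mathit{df}^+\ge(\mathbb E\langle y,f\rangle)^2/\mathbb E\|f\|^2.\tag{2}$$
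A *flow* is a collection of numbers $F_{xx'}\ge0$ indexed by pairs $x\prec x'$. Its *residual* is $\zeta_x=Z_x+(\text{inflow to }x-\text{outflow from }x)/\sqrt{w_x}$. For isotonic $f$ we have $\sum F_{xx'}(f_{x'}-f_x)\ge0$, and hence
$$\langle y,f\rangle\le\sum_x\sqrt{w_x}\,\zeta_xf_x.\tag{3}$$

Let $d_a(x)$ count the coordinates of $x$ equal to $a$, and let $S_x=\sum_jx_j$. The vector $\tilde S_x=S_x+1\{Z_x>0\}$ is isotonic. Let $\Phi$ be the standard normal distribution function, $\psi(t)=\mathbb E(Z-t)_+$ and $\varphi_0=\psi(0)=(2\pi)^{-1/2}$. Constants $c,C$ do not depend on $d$. "With high probability" means with probability tending to one as $d\to\infty$.

## 2. Degrees of freedom of isotonic regression on genotypes

Section 2.1 reduces the problem to one SNP at a time, losing a factor of order $d$. Section 2.2 removes that loss under Hardy–Weinberg equilibrium.

### 2.1. Arbitrary genotype probabilities

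For one SNP, consider the standard errors $\sigma_a=p_a^{-1/2}$. Let $h$ be the nondecreasing least squares fit to $(\sigma_0,\sigma_1,\sigma_2)$ with weights $p$, and put
$$\lambda^+=\sum_ap_ah_a^2.$$
Define $\lambda^-$ in the same way from the nonincreasing fit. Note that $\lambda^+\le3$, with equality exactly when $p_0\ge p_1\ge p_2$. For $d$ SNPs, let $\Lambda^\pm=\prod_j\lambda^\pm(p^{(j)})$ and $H_x=\prod_jh^{(j)}_{x_j}$. Then $H$ is positive and isotonic, and $\|H\|^2=\sum_x\sqrt{w_x}H_x=\Lambda^+$.

The next lemma moves the noise upward until it is distributed like $H$. It applies equally to binary coordinates.

**Lemma 1.** *There is a nonnegative matrix $T$ with unit row sums such that, for every vector $\zeta$ and every isotonic $f\ge0$,*
$$\sum_x\sqrt{w_x}\,\zeta_xf_x\le\langle H\cdot T\zeta_+,f\rangle.$$
*Moreover, $\langle H,Tu\rangle=\sum_x\sqrt{w_x}\,u_x$ for every vector $u$.*

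*Proof.* For one SNP, (1) gives $\sum_{a\ge b}\sqrt{p_a}\le\sum_{a\ge b}p_ah_a$, with equality at $b=0$. The quantile coupling of these two measures is therefore supported on increasing pairs. The product of the $d$ couplings is a matrix $m(x,x')\ge0$ supported on $x\preceq x'$, with row sums $\sqrt{w_x}$ and column sums $w_{x'}H_{x'}$. Set $(Tu)_{x'}=\sum_xm(x,x')u_x/(w_{x'}H_{x'})$. The identity is immediate, and the inequality follows from $0\le f_x\le f_{x'}$ on the support of $m$. ∎

For $r>1$, take $\zeta=Z$ and $f=\hat f_+^{\,r-1}$. By (1) the left side is $\|\hat f_+\|_r^r$. Hölder's and Jensen's inequalities then give
$$\|\hat f_+\|_r\le\|H\cdot TZ_+\|_r,\qquad\mathbb E\|\hat f_+\|_r^{2r}\le C_r\|H\|_r^{2r}.\tag{4}$$

**Theorem 2.** *For every $d$ and all genotype probabilities,*
$$\frac{\Lambda^++\Lambda^-}{2\pi(12d+1)}\le\mathit{df}\le\frac{\Lambda^++\Lambda^-}{2}.$$

*Proof.* By symmetry it suffices to bound $\mathit{df}^+$. Since $\mathbb E(TZ_+)_x^2\le\mathbb EZ_+^2=1/2$, inequality (4) gives $\mathit{df}^+\le\Lambda^+/2$.

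For the lower bound we adapt the layer construction of Han et al. (2019). Under any product law $\nu$ on $\mathcal X$, there is an $\ell$ with
$$\nu(S=\ell)\ge(12d+1)^{-1/2}.\tag{5}$$
Indeed, $S$ plus an independent uniform variable on $[0,1]$ has variance at most $d+1/12$, while a density bounded by $M$ has variance at least $1/(12M^2)$. Take $\nu=\sqrt wH/\Lambda^+$ and $f=H\cdot1\{\tilde S>\ell\}$. Then $\|f\|^2\le\Lambda^+$ and $\mathbb E\langle y,f\rangle=\varphi_0\Lambda^+\nu(S=\ell)$. Now apply (2). ∎

### 2.2. Hardy–Weinberg equilibrium

Put $\rho=\sqrt{2q/(1-q)}$, so that $\sqrt{p_1/p_0}=\rho$ and $\sqrt{p_2/p_1}=\rho/2$. Pooling adjacent violators in $\sigma$ gives
$$\lambda^+(q)=\begin{cases}3,&q\le1/3,\\2+2\rho/(1+\rho^2),&1/3\le q\le q_*,\\\bigl(1+\sqrt{2q(1-q)}\bigr)^2,&q\ge q_*,\end{cases}$$
where $q_*\approx0.59$ solves $2q^3+q=1$. Also $\lambda^-(q)=\lambda^+(1-q)$, which is smaller than $\lambda^+(q)$ when $q<1/2$.

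Thus $\mathit{df}$ is within a polynomial factor of $3^d$ if all risk alleles have frequency at most $1/3$, or all have frequency at least $2/3$. Mixing the two kinds in fixed proportions makes it exponentially smaller. For a common frequency we can be exact. By symmetry we may take $q\le1/2$.

**Theorem 3.** *Let all SNPs be in Hardy–Weinberg equilibrium with the same frequency $q\le1/2$.*

*(a) If $q<1/3$, let $z>0$ solve $\psi(z)=\rho\,\psi(-\rho z)$, and let $\kappa=\Phi(z)-\Phi(\rho z)>0$. Then for every $d$,*
$$\kappa\,3^d\le\mathit{df}\le(\kappa+C/d)\,3^d.$$

*(b) If $q=1/3$, then $\mathit{df}\sim\dfrac3{2\pi}\,\dfrac{3^d}d$.*

*(c) If $1/3<q<1/2$, then with $\lambda=2+2\rho/(1+\rho^2)<3$,*
$$\mathit{df}\sim\frac{1+\rho+\rho^2}{2\pi^2\rho}\,\frac{\lambda^d}d.$$
*At $q=1/2$ the right side is doubled.*

We prove (a) here, since it describes the fit itself, and prove (b) and (c) in the Appendix.

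*Proof of (a).* Here $\rho<1$ and $H=w^{-1/2}$. The function $\psi(z)-\rho\psi(-\rho z)$ decreases from a positive value at $z=0$ to $-\infty$, so $z$ is well defined. Let $\tau(u)$ be the point of $[\rho z,z]$ nearest to $u$, and set
$$\tilde f_x=H_x\,\tau(Z_x).$$
If $x\prec x'$, then $H_x\le\rho H_{x'}$, so $\tilde f_x\le zH_x\le\rho zH_{x'}\le\tilde f_{x'}$. Hence $\tilde f$ is isotonic.

Write $u=\tau(u)+a(u)-b(u)$, where $a(u)=(u-z)_+$ and $b(u)=(\rho z-u)_+$. The definition of $z$ says that $\mathbb Ea(Z)=\rho\,\mathbb Eb(Z)$. It follows that $\mathbb E[(Z-\tau(Z))\tau(Z)]=0$. Integration by parts now gives $\mathbb E\tau(Z)^2=\mathbb E[Z\tau(Z)]=\kappa$. By (1),
$$0\le\mathbb E\|\hat f-\tilde f\|^2\le\mathit{df}-2\mathbb E\langle y,\tilde f\rangle+\mathbb E\|\tilde f\|^2=\mathit{df}-\kappa3^d.\tag{6}$$

For the upper bound, whenever $x'$ arises from $x$ by changing one $0$ to $1$, put
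$$F_{xx'}=\frac{3\sqrt{w_x}\,a(Z_x)\,b(Z_{x'})}{d\,\mathbb Eb(Z)}.$$
Since $\sqrt{w_{x'}}=\rho\sqrt{w_x}$, the residual is
$$\zeta_x=\tau(Z_x)+a(Z_x)(1-B_x)-b(Z_x)(1-A_x),$$
where
$$B_x=\frac3d\sum_{j:x_j=0}\frac{b(Z_{x+e_j})}{\mathbb Eb(Z)},\qquad A_x=\frac3d\sum_{j:x_j=1}\frac{a(Z_{x-e_j})}{\mathbb Ea(Z)}.$$
Draw $x$ uniformly from $\mathcal X$. Each of $A_x$ and $B_x$ is then an average of $d$ independent variables of mean one, and both are independent of $Z_x$. Therefore $\mathbb E\zeta_x^2=\kappa+O(1/d)$. Taking $f=\hat f$ in (3) gives $\|\hat f\|^2\le\sum_x\zeta_x^2$, which completes the proof. ∎

By (6), $\mathbb E\|\hat f-\tilde f\|^2\le C3^d/d$. So for $q<1/3$, isotonic regression is asymptotically a clipping rule applied to each cell separately. The standard errors grow so fast along the order that every cell has room for its own noise. The constant $\kappa$ is about $0.15$ at $q=0.05$ and $0.02$ at $q=0.2$, and it tends to $1/2$ as $q\to0$.

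## 3. Degrees of freedom along the IRP path

IRP starts from the single group $\mathcal X$. A group $G$ with weighted mean $m_G$ has *value*
$$v(G)=2\max_B\sum_{x\in B}w_x(y_x-m_G),$$
where $B$ ranges over upper sets of $G$. Each step cuts a group of largest value into $B$ and $G\setminus B$, until all values are zero. Let $M_k$ fit the group means after $k$ cuts, with $M_k=\hat f$ after termination. Its degrees of freedom are $\mathit{df}_k=\mathbb E\langle y,M_k\rangle=\mathbb E\|M_k\|^2$, which is nondecreasing in $k$.

We use the no-regret property of IRP in the following form. Every group is a union of consecutive level sets of $\hat f$, it is cut at $\hat f=m_G$, and
$$v(G)=\sum_{x\in G}w_x|\hat f_x-m_G|.\tag{7}$$
To see this inductively, let $G=\{a<\hat f\le b\}$ and let $B$ be an upper set of $G$. Then $B\cup\{\hat f>b\}$ is an upper set of $\mathcal X$, so (1) gives $\sum_Bw_x(y_x-m_G)\le\sum_Bw_x(\hat f_x-m_G)$. The right side is maximized by $B=G\cap\{\hat f>m_G\}$, where equality holds. Ties have probability zero.

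In this section all SNPs have the same probabilities $p$, and we write
$$V=\sum_x\sqrt{w_x}=(\sqrt{p_0}+\sqrt{p_1}+\sqrt{p_2})^d.$$

### 3.1. The first cut

The next proposition identifies when a fixed share of the fitting occurs in the first cut.

**Proposition 4.** *If $p=(1/3,1/3,1/3)$, then $\liminf\mathit{df}_1/\mathit{df}>0$. For every other $p$, there is $c>0$ such that $\mathit{df}_1/\mathit{df}\le e^{-cd}$ for large $d$.*

The proof is in the Appendix. The first cut responds to the cells that carry most of the total noise $\sum_x\sqrt{w_x}|Z_x|$. Unless the probabilities are equal, other cells carry most of the degrees of freedom.

### 3.2. Later cuts

Our main result on the path gives the limiting degrees of freedom curve. Let $\mathrm{AM}$ and $\mathrm{GM}$ be the arithmetic and geometric means of $\sqrt{p_0},\sqrt{p_1},\sqrt{p_2}$. Let $s$ be the standard deviation of $\log\sqrt{p_a}$ for uniform $a\in\{0,1,2\}$.

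**Theorem 5.** *Assume Hardy–Weinberg equilibrium with $q<1/3$.*

*(a) There is $\beta>1$ such that $\mathit{df}_k/\mathit{df}\to0$ whenever $k\le\beta^d$.*

*(b) Suppose $q\ge0.05$. If*
$$\log k=\frac d2\log\frac{\mathrm{AM}}{\mathrm{GM}}+\frac{s\sqrt d}2\bigl(\alpha+o(1)\bigr)$$
*for a fixed real $\alpha$, then $\mathit{df}_k/\mathit{df}\to\Phi(\alpha)$.*

The proof rests on two propositions, proved in the Appendix. Together they say that the $k$th cut has value about $V/k^2$. Both assume the setting of Theorem 5.

**Proposition 6.** *Let $1\le k\le\beta^d$ for a fixed $\beta<1+\rho+\rho^2/2$. With high probability, each of the first $k$ cuts has value at least $Vk^{-2}e^{-\eta_d}$, where $0\le\eta_d=o(\sqrt d)$ is deterministic.*

**Proposition 7.** *Let $e^{cd}\le k\le e^{Cd}$. With high probability, there is $k'<k$ such that every group of $M_{k'}$ has value less than $Vd^6/k^2$.*

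*Proof of Theorem 5.* We begin with (b). The inequality $\sqrt{\mathrm{AM}/\mathrm{GM}}<1+\rho+\rho^2/2$ is equivalent to $3\rho(1+\rho+\rho^2/2)>2^{1/3}$. The left side of the latter increases with $q$ and exceeds $1.33$ at $q=0.05$. Hence both propositions apply.

Put $t_0=3^dk^2/V$, so that $\log t_0=-d\log\mathrm{GM}+(\alpha+o(1))s\sqrt d$. For uniform $x$, $\log H_x$ is a sum of $d$ independent terms with mean $-\log\mathrm{GM}$ and standard deviation $s$. Also $w_x\tilde f_x^2=\tau(Z_x)^2$. The central limit theorem and the law of large numbers give
$$3^{-d}\|\tilde f\,1\{H\le t\}\|^2\to\kappa\Phi(\alpha)\quad\text{in probability, whenever }t=t_0e^{o(\sqrt d)}.\tag{8}$$
By (6), $\|\hat f-\tilde f\|=o_P(3^{d/2})$.

*Upper bound.* Let $\bar y=\langle y,1\rangle$ and $\varepsilon=Vk^{-2}e^{-\eta_d}$. The top group $B$ of $M_k$ was cut from a group whose mean was at least $\bar y$. By Proposition 6, $w(B)(m_B-\bar y)\ge\varepsilon/2$ with high probability. Also $w(B)(m_B-\bar y)^2\le\|y\|^2=\sum_xZ_x^2$. Dividing these inequalities, we get with high probability
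$$\max M_k\le\bar y+2\|y\|^2/\varepsilon\le t_1:=5t_0e^{\eta_d}.$$
On cells with $H_x>dt_1$ we have $0\le w_x\tilde f_x\le z/(dt_1)$. Therefore
$$\|M_k\|^2=\langle M_k,\hat f\rangle\le\|M_k\|\bigl(\|\tilde f\,1\{H\le dt_1\}\|+\|\hat f-\tilde f\|\bigr)+z3^d/d.$$
By (8), $3^{-d}\|M_k\|^2\le\kappa\Phi(\alpha)+o_P(1)$.

*Lower bound.* Take $k'$ from Proposition 7. Let $t_2=t_0/d^7$ and $g=\min(\hat f_+,t_2)$. The oscillations of $g$ on the groups of $M_{k'}$ sum to at most $t_2$. By (7),
$$\langle\hat f-M_{k'},g\rangle\le t_2Vd^6/k^2=3^d/d.$$
Since $\langle\hat f,g\rangle\ge\|g\|^2$ and $\|M_k\|\ge\|M_{k'}\|$, we get $\|M_k\|\,\|g\|\ge\|g\|^2-3^d/d$. Truncation is a contraction, so
$$\|g\|\ge\|\tilde f\,1\{H\le t_2/z\}\|-\|\hat f-\tilde f\|.$$
By (8), $3^{-d}\|M_k\|^2\ge\kappa\Phi(\alpha)-o_P(1)$.

The variables $3^{-d}\|M_k\|^2\le3^{-d}\sum_xZ_x^2$ are uniformly integrable, and $\mathit{df}\sim\kappa3^d$. This proves (b).

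For (a), choose $\beta>1$ below both $\sqrt{\mathrm{AM}/\mathrm{GM}}$ and $1+\rho+\rho^2/2$, and take $k=\lfloor\beta^d\rfloor$. The limit in (8) is now zero, and the upper bound argument applies unchanged. Monotonicity of $\mathit{df}_k$ covers smaller $k$. ∎

## 4. Random samples

Filling every cell takes about $q^{-2d}$ observations, so it is natural to ask whether the transition needs that many. Draw $n$ genotypes independently from $w$, with independent standard normal responses. Let $\mathit{df}(n)$ be the degrees of freedom of isotonic regression, averaged over the design. Let $K(n)$ be the expected number of distinct genotypes, which is the corresponding quantity for the saturated model. Write $\operatorname{Ent}$ for Shannon entropy.

**Theorem 8.** *Assume Hardy–Weinberg equilibrium with common frequency $q\le1/2$, and let $d^{-1}\log n\to\beta\in(\operatorname{Ent}(p),\infty]$.*

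*(a) If $q<1/3$, then $\liminf\mathit{df}(n)/K(n)>0$.*

*(b) If $q>1/3$, there is $c>0$ such that $\mathit{df}(n)/K(n)\le e^{-cd}$ for large $d$.*

The proof is in the Appendix. The scale $e^{d\operatorname{Ent}(p)}$ is the sample size at which typical genotypes begin to repeat. For nine SNPs with $q=0.2$ it is about $1{,}100$, whereas $q^{-2d}$ exceeds $10^{12}$.

## 5. Discussion and extensions

Allele frequencies control both how much isotonic regression fits and when IRP does the fitting. If all minor alleles have a common frequency below $1/3$ and act in the same direction, monotonicity saves only a constant factor over the saturated model. In that same regime IRP is a gradual regularizer, and even exponentially many cuts can incur a vanishing fraction of the final risk under no association. The saving is relative: the proof of Proposition 4 shows that $\mathit{df}_1\ge cV^2/d$.

Our lower bounds on $\mathit{df}$ hold for every isotonic mean $\mu$. Write the data as $\mu+\epsilon$, and let $r$ and $r_0$ be the residuals from fitting $\mu+\epsilon$ and $\epsilon$. Adding $\mu$ to the second fit shows that $\|r\|\le\|r_0\|$. By (1),
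$$\langle\epsilon,r\rangle\le\langle r_0,r\rangle\le\|r_0\|^2=\langle\epsilon,r_0\rangle.$$
So a signal can only increase the degrees of freedom. The upper bounds and the results on the path are proved only for a constant mean.

The transition is a statement about large $d$, and it is mild for a handful of SNPs, since $\lambda^+(q)>2.94$ for all $q\le1/2$. We have not determined the limiting path for $q<0.05$ or for $q\ge1/3$. Linkage disequilibrium, which removes the product structure behind Lemma 1, and binary responses also remain open.

## Appendix

The proof of Theorem 3(b) and (c) uses a sharp bound on the Boolean cube. The flow in it includes one round of row and column rescaling, in the spirit of Sinkhorn (1964).

**Lemma 9.** *Give $\{0,1\}^N$ the weights $w_x=\rho^{2|x|}/(1+\rho^2)^N$, where $\rho\ge1$ is fixed and $|x|=\sum_jx_j$. Let $\lambda_0=(1+\rho)^2/(1+\rho^2)$. Then*
$$\mathbb E\|\hat f_+\|^2\le(C_\rho+o(1))\lambda_0^N/N,$$
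*where $C_1=1/\pi$ and $C_\rho=(1+\rho)^2/(4\pi^2\rho)$ for $\rho>1$.*

*Proof.* Let $\theta=\rho/(1+\rho)$, and let $\nu$ be the product Bernoulli$(\theta)$ law. Then $\sqrt{w_x}=\lambda_0^{N/2}\nu_x$. Put
$$t_k=\frac{\varphi_0(k-\theta N)}{\theta(1-\theta)N}.$$

*Step 1: a flow with residual close to $t_{|x|}$.* For $|x|=k$, let
$$a_x=(Z_x-t_k)_+/\psi(t_k),\qquad b_x=(t_k-Z_x)_+/\psi(-t_k).$$
These have mean one and bounded moments. Let $B_x$ average $b$ over the upper neighbors of $x$, and let $A_x$ average $a$ over its lower neighbors. Put $g(u)=1/\max(u,1/2)$. For $|x|=k$ with $|k-\theta N|\le N^{3/5}$, and for each upper neighbor $x'$, set
$$F_{xx'}=\frac{\sqrt{w_x}\,\psi(t_k)}{N-k}\,a_xb_{x'}\,g(B_x)\,g(A_{x'}).$$
The outflow from $x$ is $\sqrt{w_x}(Z_x-t_k)_+O_x$, and the inflow to $x'$ is $\sqrt{w_{x'}}(t_{k+1}-Z_{x'})_+R_kI_{x'}$, where
$$O_x=g(B_x)\operatorname{avg}_{x'}[b_{x'}g(A_{x'})],\qquad I_{x'}=g(A_{x'})\operatorname{avg}_x[a_xg(B_x)],$$
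$$R_k=\frac{k+1}{(N-k)\rho}\cdot\frac{\psi(t_k)}{\psi(-t_{k+1})}.$$
Since $\psi(t)=\varphi_0-t/2+O(t^2)$, the two factors of $R_k$ are $1\pm t_k/\varphi_0+O(N^{-4/5})$, with opposite signs. Hence $R_k=1+O(N^{-4/5})$.

We claim that $O_x-1$ is $O(1/N)$ in every $L^m$. Each of $A-1$ and $B-1$ is $O(N^{-1/2})$ in every $L^m$, by the Marcinkiewicz–Zygmund inequality. For $u\ge0$ we have
$$|ug(u)-1|\le4(u-1)^2,\qquad|g(u)-1+(u-1)|\le2(u-1)^2.$$
So, up to errors of order $1/N$, $O_x-1$ equals $-g(B_x)$ times
$$\frac1{(N-k)(k+1)}\sum_{x'}\sum_{x''}b_{x'}(a_{x''}-1),$$
where $x''$ ranges over the lower neighbors of $x'$. The terms with $x''=x$ contribute $O(1/N)$. The other $k(N-k)$ points $x''$ are distinct. Given the $b_{x'}$, their terms are independent and centered, so they also contribute $O(1/N)$. This proves the claim, and the same argument applies to $I_{x'}$.

Write the residual as $\zeta_x=t_{|x|}+e_x$. When layers $k$ and $k-1$ both send flow,
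$$e_x=(Z_x-t_k)_+(1-O_x)-(t_k-Z_x)_+(1-R_{k-1}I_x),$$
so $\mathbb Ee_x^2=O(N^{-8/5})$. Elsewhere $\mathbb Ee_x^2=O(1)$, and those layers have $\nu$-probability $O(e^{-cN^{1/5}})$. Thus $\sum_x\nu_x\mathbb Ee_x^2=O(N^{-8/5})$.

*Step 2: the bound.* Take $f=\hat f_+$ in (3). Here $H$ is the constant $\lambda_0^{N/2}$. By Lemma 1, $\sum_x\sqrt{w_x}e_xf_x\le\|H\cdot Te_+\|\,\|f\|$, and
$$\mathbb E\|H\cdot Te_+\|^2\le\lambda_0^N\sum_x\nu_x\mathbb Ee_x^2=o(\lambda_0^N/N).$$
It remains to show that
$$\sum_x\sqrt{w_x}\,t_{|x|}f_x\le\{(C_\rho+o(1))\lambda_0^N/N\}^{1/2}\|f\|.$$
For $\rho=1$ this follows from Cauchy–Schwarz, since $\sum_x(t_{|x|})_+^2=2^N/(\pi N)$.

Let $\rho>1$. The layer averages of $f$ are nonnegative and nondecreasing, so they have the form $\sum_{l\le k}\Delta_l$ with $\Delta_l\ge0$. Write $P_{N,\theta}$ for binomial probabilities. The identity $\sum_{k\ge l}P_{N,\theta}(k)t_k=\varphi_0P_{N-1,\theta}(l-1)$ gives
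$$\sum_x\sqrt{w_x}\,t_{|x|}f_x=\varphi_0\lambda_0^{N/2}\sum_l\Delta_lP_{N-1,\theta}(l-1).$$
Under $w$, $|x|$ is binomial with parameter $\theta_w=\rho^2/(1+\rho^2)>\theta$. Fix $\theta'<\theta_w$ close to $\theta_w$. For $l\le\theta'N$, we have $w(|x|\ge l)=1-o(1)$. For $l>\theta'N$, the likelihood ratio gives
$$P_{N-1,\theta}(l-1)\le P_{N,\theta}(l)/\theta\le Ce^{-cN}P_{N,\theta_w}(l).$$
By the local limit theorem, we conclude that uniformly in $l$,
$$P_{N-1,\theta}(l-1)\le(1+o(1))\{2\pi\theta(1-\theta)N\}^{-1/2}\,w(|x|\ge l).$$
Finally, $\sum_l\Delta_lw(|x|\ge l)=\langle1,f\rangle\le\|f\|$, and $\varphi_0^2/\{2\pi\theta(1-\theta)\}=C_\rho$. ∎

**Proof of Theorem 3(b) and (c).** Here $\rho\ge1$ and $\lambda=\lambda^+=1+\lambda_0$. By Theorem 2, $\mathit{df}^-$ is negligible for $q<1/2$. At $q=1/2$ it equals $\mathit{df}^+$. It therefore suffices to prove
$$\mathit{df}^+\sim C_\rho\,\frac\lambda{\lambda_0}\,\frac{\lambda^d}d,\tag{9}$$
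which is the stated formula because $(1+\rho^2)\lambda=2(1+\rho+\rho^2)$.

*Upper bound.* Partition $\mathcal X$ according to the set of coordinates equal to $2$. This gives $\binom dN$ cubes $\{0,1\}^N$, with weights proportional to those in Lemma 9. Dropping the constraints between cubes can only increase $\|\hat f_+\|$, which is the maximum of $\langle y,f\rangle$ over nonnegative isotonic $f$ with $\|f\|\le1$. Sum Lemma 9 over the cubes. The weights $\binom dN\lambda_0^N/\lambda^d$ form a binomial law concentrated at $N\sim d\lambda_0/\lambda$, which gives the upper bound in (9).

*Lower bound.* We have $h_0=h_1<h_2$. Put $\gamma=h_0/h_2$, $H^{[m]}=h_0^{d-m}h_2^m$ for $m\ge0$, and $H^{[-1]}=0$. Let $\ell_m=2m+\lfloor\theta(d-m)\rfloor$. For a nonnegative nondecreasing function $\chi$, the vector
$$f_x=\sum_{m=0}^{d_2(x)}(H^{[m]}-H^{[m-1]})\,\chi(\tilde S_x-\ell_m)$$
is nonnegative and isotonic. The ratio $f_x/H_x$ is an average of the numbers $\chi(\tilde S_x-\ell_{d_2-i})$, $0\le i\le d_2$, with weights $(1-\gamma)\gamma^i$ for $i<d_2$. With $N=d-d_2$,
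$$S_x-\ell_{d_2-i}=d_1-\theta N+O(i+1).$$
Under the law $\sqrt wH/\lambda^d$, $N$ is binomial$(d,\lambda_0/\lambda)$, and given $N$, $d_1$ is binomial$(N,\theta)$.

For $\rho>1$, take $\chi(u)=1\{u>0\}$. Then $\|f\|^2\le\lambda^d$ and $\mathbb E[Z_x\chi(\tilde S_x-\ell)]=\varphi_01\{S_x=\ell\}$. The local limit theorem for each fixed $i$ gives
$$\mathbb E\langle y,f\rangle\ge(1-o(1))\,\varphi_0\lambda^d\{2\pi\theta(1-\theta)d\lambda_0/\lambda\}^{-1/2}.$$

For $\rho=1$, take $\chi(u)=u_+$. Now $\mathbb E[Z_x\chi(\tilde S_x-\ell)]=\varphi_01\{S_x\ge\ell\}$, so $\mathbb E\langle y,f\rangle\sim\varphi_03^d/2$. Also $f/H\le(d_1-N/2)_++C$, so $\|f\|^2\le(1+o(1))3^dd/12$.

In both cases, (2) gives the lower bound in (9). ∎

**Proof of Proposition 4.** Choose $\ell$ by (5) for the law $\sqrt w/V$, and let $Q=\langle y,1\{\tilde S>\ell\}\rangle$. This is a sum of independent terms, with mean at least $cV/\sqrt d$ and variance at most one. The first cut $(A,B)$ has value $v\ge2(Q-|\bar y|)$, and both $w(B)m_B$ and $-w(A)m_A$ are at least $v/2-|\bar y|$. Since $V$ grows exponentially and $\bar y$ is standard normal, all three quantities exceed $cV/\sqrt d$ outside an event of exponentially small probability.

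In particular, $\|M_1\|^2\ge\|M_1-\bar y\|_1^2=v^2$ gives $\mathit{df}_1\ge cV^2/d$. For uniform $p$ we have $V^2=3^d$. The partition into cubes above, with Lemma 9 at $\rho=1$, gives $\mathit{df}=2\mathit{df}^+\le C3^d/d$. This proves the first assertion.

For general $p$, Jensen's inequality gives, outside the exceptional event,
$$w(B)m_B^2=\frac{(w(B)m_B^{3/2})^2}{w(B)m_B}\le\frac{C\sqrt d}V\|\hat f_+\|_{3/2}^3,$$
and likewise for $A$. Apply (4) with $r=3/2$, and with $r=2$ on the exceptional event. Since $\sum_ap_ah_a=\sum_a\sqrt{p_a}$, we obtain
$$\mathit{df}_1\le C\sqrt d\,\{(\mu^+)^d+(\mu^-)^d\}+Ce^{-cd}(\Lambda^++\Lambda^-),\qquad\mu^+=\frac{(\sum_ap_ah_a^{3/2})^2}{\sum_ap_ah_a},$$
with $\mu^-$ defined from the nonincreasing fit.

By Cauchy–Schwarz, $\mu^\pm\le\lambda^\pm$, strictly unless the corresponding fit is constant. A constant fit has $\lambda=(\sum_a\sqrt{p_a})^2$, and a nonconstant fit has a larger $\lambda$. If both fits are constant, (1) forces $\sigma$ to be constant. Thus $\max\mu^\pm<\max\lambda^\pm$ for nonuniform $p$, and Theorem 2 completes the proof. ∎

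**Proof of Proposition 6.** We show that the levels are dense in a suitable interval and that most of them have substantial weight.

*Step 1: a scale.* Let $\nu=\sqrt w/V$, $\bar\nu(u)=\nu(\log H>u)$, $u_0=\mathbb E_\nu\log H$ and $\Delta=d^{2/5}$. Let $j\ge0$ be least such that $u=u_0+j\Delta$ satisfies
$$\bar\nu(u+\Delta)\le d^{-4}\bar\nu(u).$$
Since $\bar\nu(u_0)\to1/2$, minimality and Hoeffding's inequality give $d^{-4j}/3\le\bar\nu(u)\le\exp(-cj^2d^{-1/5})$. Hence $j=O(d^{1/5}\log d)$ and $\bar\nu(u)=e^{-o(\sqrt d)}$.

Put $t=e^u/d^2$, $\Psi_0=V\bar\nu(u)/(6d)$ and $\Psi(a)=\sum_xw_x(\hat f_x-a)_+$. Choose $\ell$ with $\nu(\log H>u,S=\ell)\ge\bar\nu(u)/(2d+1)$, and let $U=\{\log H>u,\ \tilde S>\ell\}$. This is an upper set. The sum $\langle y,1_U\rangle$ has mean at least $\varphi_0V\bar\nu(u)/(2d+1)$ and variance at most one. Also $t\,w(U)\le V\bar\nu(u)/d^2$. By (1), with high probability,
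$$\Psi(t)\ge\langle y-t,1_U\rangle\ge\Psi_0.$$

*Step 2: the levels are dense.* For $a\ge0$ and $\delta>0$, let $E$ be the event that no level lies in $(a,a+\delta]$ and $\Psi(a+\delta)\ge\Psi_0$. We claim that
$$\mathbb P(E)\le e^{-\delta\Psi_0}.\tag{10}$$
On $E$, put $W=\{\hat f>a\}$ and map $y$ to $y-\delta1_W$. By (1), the new fit is $\hat f-\delta1_W$, and it still exceeds $a$ exactly on $W$. The map is therefore an injective piecewise translation. It increases the log density of $y$ by
$$\delta\langle y,1_W\rangle-\delta^2w(W)/2\ge\delta\Psi(a+\delta)\ge\delta\Psi_0.$$
The image has probability at most one, which proves (10).

Divide $(0,t]$ into $J=\lfloor t\Psi_0/d^2\rfloor$ intervals of length $\delta=t/J$. Since $Ve^u\ge V\min H=(1+\rho+\rho^2/2)^d$, we have $8k\le J\le e^{Cd}$ for large $d$. As $\delta\Psi_0\ge d^2$, a union bound in (10) shows that with high probability every interval contains a level.

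*Step 3: most levels are heavy.* Call a cell *light* if $\log H_x>u+\Delta$, and call a level light if all its cells are light. By (1), the data giving any fixed ordered partition into level sets form a convex set. So the partition is locally constant almost everywhere, and the derivatives $\partial\hat f_x/\partial y_x$ sum to one over each level set. The number of light levels in $(0,t]$ is thus at most
$$\sum_{x\text{ light}}1\{0<\hat f_x\le t\}\,\frac{\partial\hat f_x}{\partial y_x}.$$
The map $y_x\mapsto\hat f_x$ is Lipschitz and nondecreasing, and $y_x$ has density at most $\varphi_0\sqrt{w_x}$. Integrating over $y_x$ first bounds the expectation of this sum by $\varphi_0tV\bar\nu(u+\Delta)=O(J/d)$.

With high probability, then, at least $J/2$ intervals contain a level of weight at least $w_*=e^{-2(u+\Delta)}$. Choose one such level in each of these intervals and keep every second one. This leaves at least $J/4$ levels, separated by at least $\delta$.

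Before each of the first $k$ cuts, some group contains $i\ge J/(4k)\ge2$ of these levels. By (7), its value is at least
$$w_*\delta\lfloor i^2/4\rfloor\ge\frac{w_*tJ}{128k^2}\ge\frac{cV\bar\nu(u)e^{-2\Delta}}{d^7k^2}=\frac{Ve^{-o(\sqrt d)}}{k^2}.$$
IRP cuts a group of largest value, which proves the proposition. ∎

**Proof of Proposition 7.** Let $\varepsilon=Vd^6/k^2$. With high probability, $R:=\max|y_x|\le e^{Cd}$ and $\|\hat f\|_1\le\|y\|_1\le V$. We count the groups of value at least $\varepsilon$ in the complete IRP tree.

We bound their depth by the area argument for the sandwich algorithm [Rote (1992)]. Give the root the interval $[\min\hat f,\max\hat f]$. When a group with interval $[a,b]$ and mean $m$ is cut, give its parts $[a,m]$ and $[m,b]$. Define
$$P(G)=w(G)^2D,\qquad D=\frac{(m-a)(b-m)}{b-a}.$$
With $\omega=v(G)/2$, the parts $A,B$ satisfy $w(A)(m-m_A)=w(B)(m_B-m)=\omega$. Substitution gives
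$$0\le P(A)+P(B)=\omega\bigl(w(G)-\omega/D\bigr)\le P(G)/4.$$
The first inequality shows that $v(G)\le2P(G)/w(G)$. So a group at depth $i$ has value at most $4^{-i}R/\min_xw_x$. Groups of value at least $\varepsilon$ therefore have depth $O(d)$.

Fix a depth. Its groups have disjoint ranges of levels. Divide $[-R,R]$ at the $O(d)$ points $\pm2^j\varepsilon/4$, $j\ge0$. At most one group straddles each point, and groups within $[-\varepsilon/4,\varepsilon/4]$ have value below $\varepsilon$. For groups whose levels lie within a single piece $t\le|\hat f|\le2t$, Cauchy–Schwarz gives
$$\sum_G\sqrt{v(G)}\le\sum_G\sqrt{w(G)\operatorname{range}(G)}\le\sqrt{t\,w(t\le|\hat f|\le2t)}\le\sqrt V.$$
The whole tree thus has at most $Cd^2(1+\sqrt{V/\varepsilon})<k$ groups of value at least $\varepsilon$. If each of $M_0,\ldots,M_{k-1}$ contained such a group, IRP would cut $k$ distinct ones, a contradiction. ∎

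**Proof of Theorem 8.** Let $n_x$ be the count and $\xi_x$ the sum of the responses in cell $x$. Inequality (2) holds with $\langle y,f\rangle$ replaced by $\sum_x\xi_xf_x$ and $\|f\|^2$ by $\|f\|_n^2=\sum_xn_xf_x^2$. Put $K_0=\sum_x\min(1,nw_x)$, so that $(1-e^{-1})K_0\le K(n)\le K_0$.

(a) Let $f_x=\min\{1,\theta_x/\sqrt{nw_x}\}$, where $\theta_x=1$ if $\xi_x>0$ and $\theta_x=\rho$ otherwise. As in Theorem 3(a), $f$ is isotonic. Also $\mathbb E\|f\|_n^2\le K_0$, and every $\mathbb E\xi_xf_x$ is nonnegative. If $nw_x\ge1$, Hölder's inequality gives $\mathbb E\sqrt{n_x}\ge\sqrt{nw_x/2}$, and so $\mathbb E\xi_xf_x\ge\varphi_0(1-\rho)/\sqrt2$. With $K_1=\#\{x:nw_x\ge1\}$, we obtain $\mathit{df}(n)\ge cK_1^2/K_0$.

To compare $K_0$ with $K_1$ we use an exchangeable pair [Stein (1986)]. Draw $X$ from $w$, and resample one uniformly chosen coordinate to get $X'$. Put $L=-\log w_X$, $L'=-\log w_{X'}$ and $u=\log n$. Then $|L-L'|\le C_0:=\log(p_0/p_2)$, and $\mathbb E[L-L'\mid X]=(L-\mathbb EL)/d$. Exchangeability gives
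$$\begin{aligned}(u-\mathbb EL)\,\mathbb P(L>u)&\le d\,\mathbb E[(L-L')1\{L>u\ge L'\}]\\&\le dC_0\,\mathbb P(u-C_0<L'\le u)\le dC_0e^{C_0}K_1/n.\end{aligned}$$
Since $u-\mathbb EL=\log n-d\operatorname{Ent}(p)\ge cd$, we get $K_0=K_1+n\mathbb P(L>u)\le CK_1$. This proves (a).

(b) Group the cells into classes $\mathcal C_\nu$ by their type $\nu=(d_0,d_1,d_2)/d$. There are polynomially many classes. Uniformly in $\nu$, Stirling's formula gives
$$\sum_{x\in\mathcal C_\nu}\min(1,nw_x)=e^{d\Gamma(\nu)+o(d)},\qquad\Gamma(\nu)=\operatorname{Ent}(\nu)+\min\Bigl(0,\beta+\sum_a\nu_a\log p_a\Bigr).$$
The unique maximizer of $\Gamma$ is $\nu^*\propto p^b$ for some $b\in[0,1)$. Indeed, take $b=0$ if $\beta\ge-\frac13\sum_a\log p_a$. Otherwise choose $b\in(0,1)$ with $\beta+\sum_a\nu_a^*\log p_a=0$, and use the bound $\min(0,t)\le bt$. In both cases $\beta+\sum_a\nu_a^*\log p_a\ge0$ and $K(n)=e^{d\operatorname{Ent}(\nu^*)+o(d)}$.

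Let $\nu'$ arise from $\nu$ by turning $\lfloor\delta d\rfloor$ zeros into ones. Since $p_1>p_0$, this makes each cell exponentially more likely. At $\nu^*$, the derivative of the Kullback–Leibler divergence from $p$ in this direction is $(b-1)\log(p_1/p_0)<0$. So for a small $\delta>0$, and all $\nu$ in a small neighborhood $\mathcal N$ of $\nu^*$,
$$nw_{x'}\ge e^{cd}\ \text{ on }\mathcal C_{\nu'},\qquad|\mathcal C_\nu|\,\frac{w(\mathcal C_\nu)}{w(\mathcal C_{\nu'})}\le e^{-cd}K(n).\tag{11}$$
By Chernoff's bound, all these cells have $n_{x'}\ge nw_{x'}/2$, except on a set of designs of probability at most $3^d\exp(-e^{cd}/8)$. That set contributes $o(1)$ to $\mathit{df}(n)$.

Extend $f=\hat f_+$ to a nonnegative isotonic vector on $\mathcal X$. For $\nu\in\mathcal N$ and $x'\in\mathcal C_{\nu'}$, let $\bar\xi_{x'}$ average $(\xi_x)_+$ over the cells of $\mathcal C_\nu$ below $x'$. The order relation between the two classes is biregular. Outside the exceptional designs, therefore,
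$$\sum_{x\in\mathcal C_\nu}\xi_xf_x\le\frac{|\mathcal C_\nu|}{|\mathcal C_{\nu'}|}\sum_{x'}\bar\xi_{x'}f_{x'}\le Y_\nu\|f\|_n,\qquad Y_\nu^2=\frac{|\mathcal C_\nu|^2}{|\mathcal C_{\nu'}|^2}\sum_{x'}\frac{2\bar\xi_{x'}^2}{nw_{x'}}.$$
Since $\mathbb E\xi_x^2=nw_x$, Jensen's inequality and (11) give $\mathbb EY_\nu^2\le2e^{-cd}K(n)$.

For $\nu\notin\mathcal N$, Cauchy–Schwarz gives the same inequality with $Y_\nu^2=\sum\xi_x^2/n_x$, summed over the occupied cells of $\mathcal C_\nu$. Its mean is at most $e^{d\Gamma(\nu)+o(d)}\le e^{-cd}K(n)$.

Summing over types gives $\|\hat f_+\|_n\le\sum_\nu Y_\nu$. Hence $\mathbb E\|\hat f_+\|_n^2\le e^{-cd}K(n)$, with a smaller $c$. For $\hat f_-$, turn twos into ones instead, using $p_1>p_2$. ∎
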